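\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb E}
\newcommand{\RR}{\mathbb R}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\gS}{\nabla_{\mathbb S}}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\tin}{t_{\mathrm{in}}}
\newcommand{\tesc}{t_{\mathrm{esc}}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\diag}{diag}

\title{Gradient Flow on Many ReLU Neurons:\\ Global Convergence for Coplanar Teachers at Dimension-Free Width}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Does ordinary gradient training of a two-layer ReLU network recover a teacher with several correlated neurons? Li, Li, Wu and Wang recently proved that it does for two teacher and two student neurons, where the loss has no spurious minima. Larger teachers can have spurious minima at every width. We prove global convergence for teachers with any number of coplanar, pairwise acute neurons and arbitrary positive output weights. Both layers follow unmodified population gradient flow from a small Gaussian initialization with random signs, and the required width does not depend on the dimension $d$. With high probability the neurons collapse, the loss stays on a plateau until time $\lambda^{-1}\log(\sqrt d/\sigma)+O(1)$, and it then converges to zero. Here $\sigma$ is the initialization scale and $\lambda$ is explicit. For $k$ unit teachers in a narrow sector, exactly $k$ positive students suffice. The main tool is a \L ojasiewicz inequality whose constants are uniform in the width.
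\end{abstract}

\section{Introduction}

A network trained from small weights on a multi-neuron teacher typically learns in stages. Its neurons first gather in one direction, the loss stalls, and the neurons then separate and specialize. This picture goes back to the statistical physics of learning \cite{SS95}. The hard part to prove is that specialization finishes. After the first split there is no small parameter left, and the loss has spurious local minima \cite{SS18}.

Li, Li, Wu and Wang \cite{LLWW} established the picture for two unit teacher neurons at an acute angle and two students with fixed output weights. They classified all critical points with nonzero weights and found only strict saddles and global minima. They asked for an analysis from random initialization that holds with high probability, and for results on other teacher-student pairs. Their route through a benign landscape is closed in general: there are coplanar teachers with spurious minima at every student width $m\ge3$ \cite{ZBGL}. A proof for larger teachers must therefore use properties of the trajectory.

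\subsection{Our contributions}

We consider teachers
\begin{equation}\label{eq:teacher}
f^*(x)=\sum_{j=1}^kc_j\,\phi(\ip{v_j}{x}),\qquad \phi(z)=\max\{z,0\},\qquad x\sim\mathcal N(0,I_d),
\end{equation}
where $k$ is arbitrary, $c_j>0$, and the $v_j$ are distinct unit vectors that span a plane $\Pi$. The teachers of \cite{LLWW} have $k=2$ and $c_1=c_2=1$.

\begin{itemize}
\item \textbf{Landscape analysis.} Section~\ref{sec:landscape} treats positive students in $\Pi$, at all widths at once. Every nonzero critical configuration with positive loss has mass at a direction that repels nearby neurons (Theorem~\ref{thm:split}). The loss also satisfies a \L ojasiewicz inequality with constants independent of the width (Theorem~\ref{thm:loj}). Neither result restricts the angles between teachers.

\item \textbf{Small-initialization dynamics.} Our main result is Theorem~\ref{thm:main}. Above a width that depends only on the teacher, gradient flow from small random initialization in high dimension converges to zero loss with high probability. Both ends of the plateau are located up to an additive constant. The theorem covers all pairwise acute teachers \eqref{eq:teacher}, and almost all teachers in an open half-plane.

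\item \textbf{Exact parametrization.} For every $k$, the same conclusions hold with exactly $k$ positive students when the teachers have unit weights and lie in a narrow sector (Theorem~\ref{thm:exact}).
\end{itemize}

We train both layers, so the theorems of \cite{LLWW} are not formally special cases of ours. Our width threshold is not explicit, and all results concern the population loss.

\subsection{Further related work}

\paragraph{Training dynamics of ReLU networks.}
Global convergence is known for one teacher neuron \cite{Tian,XD}. For several neurons there are local results, which assume small loss or weak recovery of the teachers \cite{ZGJ,ZLC}. For orthonormal teachers, truncated gradient descent reaches a small positive loss at width polynomial in $d$ \cite{LMZ}. The mean-field theorem of \cite{CB} assumes that the trajectory converges and that the initial directions cover the sphere. Its finite-width relatives \cite{Chizat,AS} use regularization and a width exponential in the dimension. The polynomial-width bounds of \cite{GWB} assume stability of the limiting dynamics. Early alignment is studied in \cite{MBG,BPF}, and it can prevent convergence at every width \cite{BF}. Positive teachers can now be learned in polynomial time by purpose-built algorithms \cite{DDWZ,Zheng}. To our knowledge, convergence of unmodified gradient flow to zero loss, from random initialization and at dimension-free width, was not known for a class of correlated ReLU teachers of unbounded size.

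\paragraph{Landscapes and neuron splitting.}
The closest landscape work is \cite{ZBGL}. It shows that a linear skip connection removes the spurious minima of positive planar teachers. It also bounds the number of distinct student directions at a planar critical point, and our Lemma~\ref{lem:cluster} is a quantitative counterpart of that bound. Instability under splitting goes back to \cite{FA} and is used algorithmically in \cite{LWW}. It was proved for orthonormal teachers, under conditions on the student, in \cite{SYS}. The comparison of in-plane and out-of-plane rates at the first saddle follows \cite{LLWW}.

\section{Preliminary}

\paragraph{Notation.}
We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the Gaussian $L^2$ norm, $\gS$ for the spherical gradient, and $P_\Pi$ for the projection onto $\Pi$. For unit vectors at angle $\theta$,
\[
\E[\phi(\ip ux)\phi(\ip vx)]=l(\theta):=\frac{\sin\theta+(\pi-\theta)\cos\theta}{2\pi}.
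\]
Unless stated otherwise, positive constants $c,C$ depend only on the $c_j$ and the angles between the $v_j$. They may change from line to line.

\subsection{Problem setup}

The student is $f(x)=\sum_{i=1}^ma_i\phi(\ip{w_i}x)$. All $a_i$ and $w_i$ follow gradient flow on $L=\frac12\|r\|^2$, where $r=f-f^*$. The initialization is
\begin{equation}\label{eq:init}
w_i(0)\sim\mathcal N(0,\sigma^2I_d/d),\qquad a_i(0)=s_i|w_i(0)|,\qquad s_i\sim\mathrm{Unif}\{\pm1\},
\end{equation}
with all $w_i(0)$ and $s_i$ independent. Put $L_0=\frac12\|f^*\|^2$ and
\[
T(w)=\E[f^*(x)\phi(\ip wx)],\qquad R(w)=\E[r(x)\phi(\ip wx)].
\]
The flow preserves $a_i=s_i|w_i|$. In terms of the masses $b_i=|w_i|^2$ and the directions $u_i=w_i/|w_i|$, it reads
\begin{equation}\label{eq:flow}
\dot b_i=-2s_iR(u_i)b_i,\qquad \dot u_i=-s_i\gS R(u_i),\qquad
\dot L=-\sum_ib_i\bigl(2R(u_i)^2+|\gS R(u_i)|^2\bigr).
\end{equation}
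Since $|R|\le\sqrt L$ on the sphere, solutions exist for all time and no weight vanishes.

\subsection{Alignment direction of the teacher}

While the student is small, positive neurons approximately follow $\dot u=\gS T(u)$. Under this flow the projection $p=P_\Pi u$ solves an equation that does not involve $d$:
\begin{equation}\label{eq:align}
\dot p=F(p)-\ip{F(p)}pp,\qquad F(p)=\sum_jc_j\frac{\pi-\arccos\ip p{v_j}}{2\pi}v_j .
\end{equation}
In high dimension a random direction has $p\approx0$.

\begin{assumption}\label{ass}
The solution of \eqref{eq:align} with $p(0)=0$ converges to a unit vector $\bar v$, and
\[
\lambda:=\frac1\pi\sum_jc_j\sin\angle(\bar v,v_j)\ <\ \tau:=T(\bar v).
\]
\end{assumption}

The second derivative of $T$ along the unit circle of $\Pi$ is $\lambda-\tau$ at $\bar v$. The inequality thus says that $\bar v$ is a nondegenerate local maximum. For the teachers of \cite{LLWW}, $\bar v$ is the bisector.

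\begin{proposition}\label{prop:align}
Assumption~\ref{ass} holds
\textup{(a)} for all positive weights if $\ip{v_i}{v_j}\ge0$ for all $i,j$, and
\textup{(b)} for Lebesgue-almost all positive weights if the $v_j$ lie in an open half-plane of $\Pi$.
\end{proposition}
The proof is in Appendix~\ref{app:align}.

\section{Landscape analysis}\label{sec:landscape}

\subsection{Warm-up: the collapsed student}

The best student supported at $\bar v$ is $2\tau\phi(\ip{\bar v}x)$, with loss $L_0-\tau^2$. This is the plateau. The next lemma says that $R\le0$ everywhere at this student. By \eqref{eq:flow}, the plateau does not amplify negative neurons.

\begin{lemma}\label{lem:plateau}
Under Assumption~\ref{ass}, $2\tau\,l(\angle(u,\bar v))\le T(u)$ for every unit vector $u\in\RR^d$.
\end{lemma}
The proof is in Appendix~\ref{app:align}.

\subsection{Landscape of the squared loss}

We now consider positive students in $\Pi\cong\RR^2$, and do not use Assumption~\ref{ass}. Such a student is a finite positive measure $\mu$ on the circle, with output $f_\mu=\int\phi(\ip ux)\dd\mu(u)$. The teacher is $\mu^*=\sum_jc_j\delta_{v_j}$. We identify $\theta$ with $u=(\cos\theta,\sin\theta)$, and write $u^\perp=(-\sin\theta,\cos\theta)$ and $\nu=\mu-\mu^*$. Define
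\begin{equation}\label{eq:gammaS}
\begin{aligned}
\gamma(\theta)&=\E[r\,\mathbf 1_{\ip ux>0}\,x]=R(\theta)u+R'(\theta)u^\perp,\\
S(\theta)&=R''(\theta)+R(\theta)=\frac1\pi\int|\sin(\theta-\theta')|\dd\nu(\theta').
\end{aligned}
\end{equation}
Then $\gamma'=Su^\perp$. We measure the gradient by $\delta(\mu)=(\int|\gamma|^2\dd\mu)^{1/2}$, so that $-\dot L\ge\delta^2$ along the flow.

\begin{theorem}[Critical points contain a repeller]\label{thm:split}
If $\mu\ne0$, $\delta(\mu)=0$ and $L(\mu)>0$, then some $\theta\in\supp\mu$ has $R(\theta)=R'(\theta)=0$ and $R''(\theta)<0$.
\end{theorem}

This is compatible with spurious minima. A single neuron can rest stably at such a direction, because moving it also changes $R$. Two nearby neurons are driven apart.

\begin{theorem}[\L ojasiewicz inequality, uniformly in the width]\label{thm:loj}
There are a finite set $\mathcal V\subset[0,\infty)$ containing $0$ and constants $\kappa\in(0,1)$ and $C$ such that every finite positive measure with $L(\mu)\le L_0$ satisfies
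\[
\dist(L(\mu),\mathcal V)\le C\,\delta(\mu)^{1+\kappa}.
\]
\end{theorem}

At any fixed width this is the classical inequality, and its constants may depend on the width. We obtain uniformity in two steps.

\subsubsection{Step 1: a small gradient forces clustering}

\begin{lemma}\label{lem:cluster}
Let $L(\mu)\le L_0$, $0<\delta\le1/2$ and $\delta(\mu)\le\delta$. There is a set $X$ of at most $C$ points of the circle, invariant under $\theta\mapsto\theta+\pi$ and containing $\pm\pi/4$, such that
\[
\int\dist(\theta,X)^{4/3}\dd\mu\le C\delta^{2/3}\log(1/\delta).
\]
\end{lemma}

\subsubsection{Step 2: reduce to a bounded number of neurons}

\begin{lemma}\label{lem:compress}
Under the same hypotheses there is a positive measure $\hat\mu$ with at most $C$ atoms and the same mass as $\mu$, such that
\[
\delta(\hat\mu)\le C\delta\log^{3/2}(1/\delta),\qquad |L(\hat\mu)-L(\mu)|\le C\delta^{4/3}\log^2(1/\delta).
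\]
\end{lemma}

The classical exponent at the reduced width is unknown, so the first bound must not lose any power of $\delta$. The exponent $4/3$ in Lemma~\ref{lem:cluster} achieves exactly this. The four proofs are in Appendix~\ref{app:landscape}.

\section{Training dynamics}

Define
\[
\tin=\frac1\tau\log\frac1\sigma,\qquad \tesc=\frac1\lambda\log\frac{\sqrt d}\sigma .
\]

\begin{theorem}[Global convergence at dimension-free width]\label{thm:main}
Let the teacher \eqref{eq:teacher} satisfy Assumption~\ref{ass}. There are $m_0$ and $C_0$, depending only on the teacher, with the following property. For every $m\ge m_0$ and $\varepsilon>0$ there are $d_0$ and $K$ such that, for all $d\ge d_0$ and $0<\sigma\le d^{-C_0}$, gradient flow from \eqref{eq:init} satisfies, with probability at least $1-1/m$:
\begin{enumerate}
\item $L(t)\ge L_0-\varepsilon$ for $0\le t\le\tin-K$;
\item $|L(t)-(L_0-\tau^2)|\le\varepsilon$ for $\tin+K\le t\le\tesc-K$;
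\item $L(t)\le\varepsilon$ for $t\ge\tesc+K$;
\item $L(t)\to0$ as $t\to\infty$.
\end{enumerate}
\end{theorem}

Thus the dimension affects only the length of the first plateau. The whole subsequent descent to loss $\varepsilon$ takes a time bounded independently of $d$ and $\sigma$. The proof, in Appendix~\ref{app:main}, combines the next two results.

\subsection{Phase 1: collapse and the first split}\label{sec:phase1}

Let $\mathcal P=\{i:s_i=1\}$ and $n=|\mathcal P|$. Let $M$ and $N$ be the total masses of the positive and the negative neurons. Fix a unit vector $e_2\in\Pi$ orthogonal to $\bar v$. Write $y_i=\ip{u_i}{e_2}$, and let $z_i$ be the component of $u_i$ orthogonal to $\Pi$.

The vectors $g_i=\sqrt d\,P_\Pi w_i(0)/\sigma$ are independent standard Gaussians in $\Pi$. Lemma~\ref{lem:teacherflow} defines a nonzero vector $\zeta\in\Pi$ from the teacher, and we set $\xi_i=\ip{\zeta}{g_i}/|\zeta|$.

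Call a sequence of initializations, with $m$ and the signs fixed and $n\ge2$, \emph{admissible} if $d\to\infty$, $\sigma\le d^{-C_0}$, $|w_i(0)|/\sigma\to1$, each $g_i$ converges, and the limits of the $\xi_i$, $i\in\mathcal P$, are distinct. Along such a sequence, $\xi=(\xi_i)_{i\in\mathcal P}$ denotes these limits and $\diam\xi=\max\xi_i-\min\xi_i$.

\begin{proposition}\label{prop:phase1}
Under Assumption~\ref{ass} there are $C_0,\rho_0,\kappa_0>0$ such that the following holds for every $\rho\in(0,\rho_0]$ and all late terms of every admissible sequence. There are times $t_1\le\tin/2$ and $t_2$, with $t_2-\tesc$ bounded along the sequence, such that:
\begin{enumerate}
\item[(a)] On $[0,t_1]$, $M+N=o(1)$. On $[t_1,t_2]$, $N=o(1)$, $|u_i-\bar v|\le C\rho$ for $i\in\mathcal P$, and
\[
\frac1{M(t)}=(1+O(\rho))\Bigl(\frac1{2\tau}+\frac{e^{-2\tau t}}{n\kappa_0\sigma^2}\Bigr).
\]
\item[(b)] At time $t_2$, for $i,j\in\mathcal P$,
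\[
z_i=o(1),\qquad b_i=\frac{2\tau}n(1+O(\rho)),\qquad y_i-y_j=\rho\,\frac{\xi_i-\xi_j}{\diam\xi}\,(1+O(\rho)).
\]
\end{enumerate}
The constants in $O(\rho)$ depend only on the teacher.
\end{proposition}

The proof is in Appendix~\ref{app:phase1}. The student leaves the plateau as a nearly planar cloud of positive neurons, and the spacings in this cloud are those of a Gaussian sample.

\subsection{Phase 2: descent through the remaining saddles}

\begin{theorem}[Planar global convergence]\label{thm:planar}
Fix any teacher \eqref{eq:teacher} and $L_1<L_0$. There are $C_*$ and $C$, depending only on the teacher and $L_1$, with the following property. Let $\mu_0$ be a finite network of positive neurons in $\Pi$ with $L(\mu_0)\le L_1$. Suppose that, for some $A\ge2$,
\begin{equation}\label{eq:spread}
\mu_0(I)\le A|I|+A^{-C_*}\qquad\text{for every arc }I.
\end{equation}
Then $L(\mu_t)\le C/(1+t-C\log A)$ for all $t\ge C\log A$.
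\end{theorem}

The initial directions may all lie in a short arc, far from every teacher. The theorem also applies to teachers that have spurious minima at every width.

The proof is in Appendix~\ref{app:planar}. Theorem~\ref{thm:loj} divides time into a bounded number of intervals on which $R$ barely changes. If one of them is long and the loss is not small, Theorem~\ref{thm:split} places a fixed amount of mass near a repeller. Traced back to time zero, that mass comes from an arc too short to contain it, by \eqref{eq:spread}.

\subsection{Exact parametrization}

\begin{theorem}[$k$ students for $k$ teachers]\label{thm:exact}
Fix $k\ge2$, numbers $\psi_1^*<\dots<\psi_k^*$, and $p_0\in(0,1)$. For all sufficiently small $\alpha>0$ the following holds for the teacher with $c_j=1$ and $v_j=(\cos\alpha\psi_j^*,\sin\alpha\psi_j^*)$. If $m=k$ and all signs in \eqref{eq:init} are set to $+1$, then conclusions 1--4 of Theorem~\ref{thm:main} hold with probability at least $1-p_0$, with the same quantifiers on $C_0,\varepsilon,d_0,K,d,\sigma$.
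\end{theorem}

The proof is in Appendix~\ref{app:exact}. In a narrow sector the directions move much faster than the masses. In the limit $\alpha\to0$, the relative entropy between the teacher's and the student's angular gaps is a global Lyapunov function.

\section{Conclusion}

For acute coplanar teachers of any size, collapse and splitting end in zero loss at a width independent of the dimension. The argument does not need a benign landscape. It shows that every bad critical point requires concentrated mass at a repelling direction, which a spread-out population of neurons cannot supply. The main open problems are an explicit bound on $m_0$, teachers of rank three or more, and sharp sample complexity for stochastic gradient descent.

\appendix

\section{Technical lemmas}\label{app:tech}

\subsection{Regularity}

We have $l(\theta)-\frac12\cos\theta=l(\pi-\theta)=(\sin\theta-\theta\cos\theta)/(2\pi)$. This is an odd analytic function, equal to $\theta^3/(6\pi)+O(\theta^5)$. Hence $u\mapsto l(\angle(u,v))$ is $C^2$ on the sphere with Lipschitz Hessian, and the bounds do not depend on $d$. With $\theta=\angle(u,v)$,
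\begin{equation}\label{eq:kergrad}
\gS\, l(\angle(u,v))=\frac{\pi-\theta}{2\pi}(v-\cos\theta\,u).
\end{equation}
The difference $l(\angle(u,v))-\frac12\ip uv$, its gradient and its Hessian are $O(\theta^3)$, $O(\theta^2)$ and $O(\theta)$ respectively.

The mass of a positive measure is $\sqrt{2\pi}\,\E f_\mu$. If $L(\mu)\le L_0$, it is at most $B:=2\sqrt{2\pi}\|f^*\|$. On the circle, the map $\mu\mapsto R$ is continuous from the weak topology to $C^2$. So $L$ and $\delta$ are weakly continuous, and $\{L\le L_1\}$ is weakly compact for $L_1\le L_0$.

For fixed signs, let $\mathcal L(w)=\frac12\|\sum_is_i|w_i|\phi(\ip{w_i}\cdot)-f^*\|^2$. This function is $C^1$, including at zero weights, with
\begin{equation}\label{eq:gradL}
|\nabla\mathcal L|^2=\sum_ib_i\bigl(4R(u_i)^2+|\gS R(u_i)|^2\bigr).
\end{equation}
It is built from semialgebraic functions and $\arccos$ on $[-1,1]$, so it is globally subanalytic. The same holds for $T$. We use two facts about a $C^1$ globally subanalytic function $\mathcal L$.
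\begin{itemize}
\item Near each critical point $w_0$ we have $|\mathcal L-\mathcal L(w_0)|\le C|\nabla\mathcal L|^{1+\kappa}$ for some $C,\kappa>0$. Consequently bounded gradient trajectories converge \cite{BDL}.
\item Only finitely many numbers are limits of $\mathcal L(w^{(n)})$ along sequences with $(1+|w^{(n)}|)\,|\nabla\mathcal L(w^{(n)})|\to0$ \cite{DA}.
\end{itemize}

\subsection{From small loss to zero loss}

\begin{lemma}\label{lem:gap}
For each $m$ there is $\varepsilon_m>0$, independent of $d$, such that every solution of \eqref{eq:flow} that reaches $L<\varepsilon_m$ has $L(t)\to0$.
\end{lemma}

\begin{proof}
By \eqref{eq:kergrad}, the weights remain in the span of $\Pi$ and the initial weights. We may therefore take $d=m+2$. We have $\frac{\mathrm d}{\mathrm dt}|w|^2=-2\E[rf]$, which is bounded along the trajectory, so $|w|^2=O(1+t)$. By \eqref{eq:flow} and \eqref{eq:gradL}, $\int_0^\infty|\nabla\mathcal L|^2\dd t<\infty$. Hence $\liminf_{t\to\infty}(1+|w|)|\nabla\mathcal L|=0$. So $\lim L(t)$ lies in a finite set determined by the teacher, $m$ and the signs. Take $\varepsilon_m$ below all positive elements of these $2^m$ sets.
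\end{proof}

\section{The alignment direction}\label{app:align}

\begin{proof}[Proof of Proposition~\ref{prop:align}]
In both cases the teachers generate a convex cone $\mathcal K$ of angle less than $\pi$. Label them so that $v_1$ and $v_k$ are its extreme rays. For every $p$ we have $F(p)\in\mathcal K\setminus\{0\}$. Variation of constants in \eqref{eq:align} then gives $p(t)\in\mathcal K$.

The gradient flow of $T$ on $\mathbb S^2$ converges to a critical point $\bar v$. There $F$ is parallel to $\bar v$, so $\bar v\in\Pi$. Put $\theta_j=\angle(\bar v,v_j)<\pi$ and $G_j=c_j(\pi-\theta_j)\sin\theta_j$. Criticality says that the $G_j$ on the two sides of $\bar v$ have the same sum $G$. Since the teachers span $\Pi$, $G>0$, and $\bar v$ is interior to $\mathcal K$.

(a) The largest angles on the two sides are $\theta_1$ and $\theta_k$, and $\theta_1+\theta_k\le\pi/2$. Thus $\cot\theta_1+\cot\theta_k\ge\cot\theta_1+\tan\theta_1\ge2$, and
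\[
2\pi(\tau-\lambda)=\sum_jc_j\bigl((\pi-\theta_j)\cos\theta_j-\sin\theta_j\bigr)
\ge\sum_{\theta_j>0}G_j\Bigl(\cot\theta_j-\frac2\pi\Bigr)\ge G\Bigl(2-\frac4\pi\Bigr)>0 .
\]

(b) Fix $c_1,\dots,c_{k-1}$ and vary $c_k$. The vector $\chi=p/\sqrt{1-|p|^2}$ satisfies $\dot\chi=F(p)/\sqrt{1-|p|^2}$. In the basis $(v_1,v_k)$ its trajectory is a graph through the origin, with $\mathrm d\chi_2/\mathrm d\chi_1=F_2/F_1$ and $\chi_1\to\infty$. At each point, $F_1>0$ does not depend on $c_k$ and $F_2$ increases with $c_k$. By comparison of scalar equations, the polar angle $\bar\theta(c_k)$ of $\bar v$, oriented toward $v_k$, is nondecreasing. It is therefore differentiable almost everywhere. At such a point, differentiating $T'(\bar\theta(c_k);c_k)=0$ gives
\[
T''(\bar\theta)\,\frac{\mathrm d\bar\theta}{\mathrm dc_k}=-\frac{(\pi-\theta_k)\sin\theta_k}{2\pi}<0 .
\]
Hence $\lambda-\tau=T''(\bar\theta)<0$. Fubini's theorem completes the proof.
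\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:plateau}]
Let $r=2\tau\phi(\ip{\bar v}\cdot)-f^*$, viewed as a function on $\Pi$, and take $\bar v=(1,0)$. We first show that $\E[rh]\le0$ for every nonnegative, convex, positively homogeneous $h$ on $\Pi$.

On $\{x_1\le0\}$ we have $r\le0$. Since $\nabla T(\bar v)=\tau\bar v$, we also have $\E[r\mathbf 1_{x_1>0}x]=0$. Integrating out the radius, $\E[rh\mathbf 1_{x_1>0}]$ is a positive multiple of
\[
\int r(1,y)h(1,y)(1+y^2)^{-2}\dd y .
\]
The function $r(1,\cdot)$ is concave and is orthogonal to $1$ and $y$ for this weight. We use the classical sign-change argument \cite{KN}. Unless $r(1,\cdot)$ vanishes, it changes sign twice, so it is positive exactly on a bounded interval. Subtract from $h(1,\cdot)$ the affine function that agrees with it at the two endpoints. The integral is unchanged and the integrand becomes nonpositive. This proves the claim.

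Now write $u=p+z$ with $p\in\Pi$ and $z\perp\Pi$. Write $P_\Pi x=\varrho e$ with $|e|=1$, and let $Z$ be an independent standard Gaussian. Averaging over the sign of $\ip zx$ gives $\E[r\phi(\ip ux)]=\E_e[r(e)h(e)]$, where
\[
h(e)=\tfrac12\E_{\varrho,Z}\Bigl[\varrho\Bigl(\varrho\ip pe+\max\bigl\{\varrho|\ip pe|,\ |z|\,|Z|\,|e|\bigr\}\Bigr)\Bigr].
\]
This formula defines a nonnegative, convex, positively homogeneous function on $\Pi$. So $\E[r\phi(\ip ux)]\le0$, as required.
\end{proof}

\section{Squared-loss landscape}\label{app:landscape}

\subsection{Proof of Theorem~\ref{thm:split}}

On $\supp\mu$ we have $\gamma=0$, and hence $R''=S$. Suppose that $S\ge0$ there. We show that $L=0$.

Write $r=r_e+r_o$, where $r_e(x)=\frac12\int|\ip ux|\dd\nu(u)$ is even and $r_o$ is linear. Since $r_e(u^\perp)=\frac\pi2S(\theta)$, we have $r_e\ge0$ on the union $\mathcal Z$ of the lines orthogonal to the points of $\supp\mu$. If $\mathcal Z$ were a single line, $r_e$ would be negative on it away from $0$, because the teachers span $\Pi$. So each component of $\Pi\setminus\mathcal Z$ is a cone of angle less than $\pi$. On such a cone the student part of $r_e$ is linear. Thus $r_e$ is concave there and nonnegative on the boundary. It follows that $r_e\ge0$ on $\Pi$.

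Write $\mathbf 1_u=\mathbf 1_{\ip ux>0}$. The vector $\E[r_o\mathbf 1_ux]$ does not depend on $u$. For $u,u'\in\supp\mu$, subtracting the two equations $\gamma=0$ therefore gives
\[
\E\bigl[r_e\,(\mathbf 1_u-\mathbf 1_{u'})\ip{u-u'}x\bigr]=0 .
\]
The integrand is nonnegative. Hence $r_e(x)=0$ whenever $\ip ux\ip{u'}x<0$.

Fix $u\in\supp\mu$, and suppose that $\ip ux>0$ and $r_e(x)>0$. Then $\ip{u'}x\ge0$ for all $u'\in\supp\mu$. So $f_\mu(-x)=0$ and $r(-x)\le0$, which means $r_o(x)\ge r_e(x)$. Thus $r_er_o\ge r_e^2$ on the whole half-plane $\{\ip ux>0\}$. Since $r_o$ is linear and $\gamma$ vanishes at $u$,
\[
0=\E[r\,r_o\mathbf 1_u]\ge\E[(r_o^2+r_e^2)\mathbf 1_u]=L .\qquad\qed
\]

\subsection{Proof of Lemma~\ref{lem:cluster}}

It suffices to treat the arc $[-\pi/4,\pi/4]$ together with its antipode, and then to rotate by $\pi/2$. Use the coordinate $y=\tan\theta\in[-1,1]$. Let $\tilde\mu$ be the image under $\tan$ of $\frac2\pi|\cos\theta|\dd\mu$ on these two arcs. It is comparable to the image of $\mu$.

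Put $P(y)=S(\theta)/\cos\theta$ for $|\theta|\le\pi/4$. By \eqref{eq:gammaS}, $P''=\tilde\mu$ on each open interval that contains no teacher slope. The second Cartesian coordinate of $\gamma$ satisfies $\mathrm d\gamma_2/\mathrm dy=P\cos^4\theta$, and $\cos^4\theta\ge1/4$. Also, $\gamma_2(\theta)+\gamma_2(\theta+\pi)$ equals the constant $e:=\E[rx_2]$. So $g=\min\{|\gamma_2|,|\gamma_2-e|\}$ satisfies
\[
\int g^2\dd\tilde\mu\le\delta^2 .
\]
Cut $[-1,1]$ at the teacher slopes. By convexity, cut each piece into at most four on which $P$ is monotone and does not change sign. Then $\gamma_2$ is monotone on each piece, and we cut again where it crosses $0$, $e/2$ and $e$. Put all endpoints in $X$.

There remain at most $16(k+1)$ open intervals $I=(a,a')$. On each, $g$ is monotone and $|g'|\ge|P|/4$. After reflecting $I$ if necessary,
\[
g(y)\ge\tfrac14\int_a^y|P|\qquad(y\in I).
\]

\emph{Case 1: $P\ge0$ is nondecreasing.} Let $\beta=\tilde\mu(I)$, which we may assume positive, and let $\bar y$ be the mean of $\tilde\mu|_I$. We have $P(y)\ge\int_I(y-y')_+\dd\tilde\mu(y')$, so $g(y)\ge\frac18\int_I(y-y')_+^2\dd\tilde\mu(y')$. Therefore
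\[
\frac\beta8\int_I(y-\bar y)^2\dd\tilde\mu\le\int_Ig\dd\tilde\mu\le\delta\sqrt\beta .
\]
H\"older's inequality gives $\int_I|y-\bar y|^{4/3}\dd\tilde\mu\le(8\delta/\sqrt\beta)^{2/3}\beta^{1/3}=4\delta^{2/3}$. Add $\bar y$ to $X$.

\emph{Case 2: $P\ge0$ is nonincreasing, or $P\le0$.} Let $J=[y_1,y_2]\subset I$ have length at most $h$ and distance at least $h$ from $\partial I$. Let $y\in[y_1-h,y_1]$. In the first subcase, $P(y)\ge\tilde\mu(J)(y_1-y)$. In the second, $|P|$ is concave and nonnegative. The Green function of $[y_1-h,y_2+h]$ then gives $|P(y)|\ge\tilde\mu(J)(y-y_1+h)/3$.

In both subcases $g\ge\tilde\mu(J)h^2/24$ on $J$. Hence $\tilde\mu(J)^3h^4\le576\,\delta^2$, that is,
\[
\tilde\mu(J)\,h^{4/3}\le9\,\delta^{2/3}.
\]
The points of $I$ at distance between $h$ and $2h$ from $\partial I$ are covered by two such intervals. Sum over dyadic $h\in[\delta,1]$. The points within $2\delta$ of $\partial I$ contribute at most $C\delta^{4/3}$.

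Finally, lift $X$ to both antipodal arcs. Distances in $\theta$ are at most distances in $y$, so the lemma follows. \qed

\subsection{Proof of Lemma~\ref{lem:compress}}

Let $Q=\int\dist(\theta,X)^{4/3}\dd\mu$. Cut the circle at $X$ and at the midpoints between consecutive points of $X$. This gives a $\pi$-periodic partition into boundedly many arcs $J$ of length at most $\pi/4$. On each arc, $t=\dist(\theta,X)$ is the distance to one endpoint $\theta_J$.

By Tchakaloff's theorem \cite{BT}, the integrals of $n$ integrable functions against a finite positive measure on a set are reproduced by a positive measure with at most $n$ atoms in that set. Apply this to $\mu|_J$ and the eight functions
\[
1,\quad\cos t,\quad\sin t,\quad t\cos t,\quad t\sin t,\quad t^{4/3},\quad R_\mu,\quad|\gamma_\mu|^2 .
\]
Let $\hat\mu$ be the sum of the resulting measures, and put $\Delta=\hat\mu-\mu$. Let $E_J(\theta)=\int_Jl(\angle(\theta,\theta'))\dd\Delta(\theta')$. Then $E:=\sum_JE_J$ equals $R_{\hat\mu}-R_\mu$.

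Suppose that $\theta$ is interior to neither $J$ nor $J+\pi$. As a function of $\theta'\in J$, the kernel $l(\angle(\theta,\theta'))$ is then a combination of the four trigonometric functions above. So $E_J$ vanishes outside $J\cup(J+\pi)$. Being $C^2$, it vanishes with its derivative at $\theta_J$ and $\theta_J+\pi$.

Let $S_J=E_J''+E_J$, which is $\pi$-periodic. Since $\int_J\sin(t-t')\dd\Delta(t')=0$, on $J$ we have
\[
|S_J(t)|=\frac2\pi\Bigl|\int_J\sin\bigl((t'-t)_+\bigr)\dd\Delta(t')\Bigr|\le\int_J(t'-t)_+\dd|\Delta|(t').
\]
Now $(E_Ju+E_J'u^\perp)'=S_Ju^\perp$. Integrating from the endpoint and using $\min\{t,t'\}\le t^{2/3}t'^{1/3}$, we obtain on both arcs
\[
|E_Ju+E_J'u^\perp|\le\int_Jt'\min\{t,t'\}\dd|\Delta|(t')\le2Q\,t^{2/3}.
\]
One more integration gives $|E_J|\le2Qt^{5/3}\le2Qt^{4/3}$.

At most two arcs contribute at each point. Hence $|\gamma_{\hat\mu}-\gamma_\mu|\le4Qt^{2/3}$ and $|E|\le4Qt^{4/3}$. Using the last three matched functions,
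\[
\delta(\hat\mu)^2\le2\delta^2+32Q^3,\qquad
|L(\hat\mu)-L(\mu)|=\Bigl|\int R_\mu\dd\Delta+\frac12\int E\dd\Delta\Bigr|\le4Q^2 .
\]
Lemma~\ref{lem:cluster} now gives both claims. \qed

\subsection{Proof of Theorem~\ref{thm:loj}}

Consider $\mathcal L$ for positive planar students, with as many neurons as the bound in Lemma~\ref{lem:compress}, on the compact ball $|w|^2\le B$. Let $\mathcal V$ consist of $0$ and the finitely many critical values. The local \L ojasiewicz inequality, compactness and \eqref{eq:gradL} give
\[
\dist(L(\hat\mu),\mathcal V)\le C\delta(\hat\mu)^{1+\kappa'}
\]
on this ball, for some $\kappa'>0$. Fix $0<\kappa<\min\{\kappa',1/3\}$. Lemma~\ref{lem:compress} gives $\dist(L(\mu),\mathcal V)\le C\delta^{1+\kappa}$ for every $\delta\in(0,1/2]$ with $\delta\ge\delta(\mu)$. Let $\delta\downarrow\delta(\mu)$. If $\delta(\mu)>1/2$, the claim follows from $L\le L_0$. \qed

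\section{Global convergence in the plane}\label{app:planar}

We prove Theorem~\ref{thm:planar}. Constants may depend on $L_1$. The flow is $\dot\theta_i=-R_t'(\theta_i)$, $\dot b_i=-2R_t(\theta_i)b_i$, and we write $\delta_t=\delta(\mu_t)$. Choose $\varepsilon_0>0$ such that $\dist(L,\mathcal V)=L$ for $0\le L\le\varepsilon_0$. Let $t^*$ be the first time at which $L\le\varepsilon_0$. After $t^*$, Theorem~\ref{thm:loj} gives $\dot L\le-cL^2$. It therefore suffices to prove that $t^*\le C\log A$.

\paragraph{Total variation of $R$.}
Whenever $\delta_t>0$ and $L\notin\mathcal V$, Theorem~\ref{thm:loj} gives
\[
\delta_t\le-\dot L/\delta_t\le-C\dot L\,\dist(L,\mathcal V)^{-1/(1+\kappa)} .
\]
There are only finitely many times with $\delta_t>0$ and $L\in\mathcal V$. The singularities on the right are integrable, so $\int_0^\infty\delta_t\dd t\le C$.

By Appendix~\ref{app:tech}, there is $\Lambda\ge1$ that bounds $|R_t|$, $|R_t'|$, $|R_t''|$ and the Lipschitz constant of $R_t''$. Moreover $\sum_i(|\dot b_i|+b_i|\dot\theta_i|)\le3\sqrt B\,\delta_t$. Enlarging $\Lambda$, we thus have
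\begin{equation}\label{eq:variation}
\|R_t-R_{t'}\|_{C^2}\le\Lambda\int_{t'}^t\delta .
\end{equation}

\paragraph{Mass near a repeller.}
The function $\mu\mapsto\int\max\{-R'',0\}\dd\mu$ is weakly continuous. The set $\{\varepsilon_0\le L\le L_1,\ \delta=0\}$ is compact and excludes $\mu=0$. By Theorem~\ref{thm:split}, the function is positive on this set. By compactness there are $\chi,\delta_0\in(0,1)$ such that
\[
\varepsilon_0\le L(\mu)\le L_1,\quad\delta(\mu)\le\delta_0\qquad\Longrightarrow\qquad\mu\{R''\le-\chi\}\ge2\chi .
\]
Put $h=\chi/(16\Lambda)$ and $\eta=\chi h/8$, and decrease $\delta_0$ so that $\delta_0^2\le\chi\eta^2$. By Markov's inequality, the set $\{R''\le-\chi,\ |\gamma|\le\eta\}$ then has mass at least $\chi$. The circle is covered by at most $7/h$ arcs of length $h$. So the set contains a point $\theta_0$ such that
\begin{equation}\label{eq:massJ}
\mu(J)\ge\chi h/7,\qquad J=[\theta_0-h,\theta_0+h].
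\end{equation}
Every function $\tilde R$ with $\|\tilde R-R\|_{C^2}\le\eta$ satisfies
\begin{equation}\label{eq:repel}
\tilde R''\le-\chi/2\ \text{ and }\ |\tilde R|\le\chi/8\ \text{ on }J,\qquad \tilde R'(\theta_0-h)>0>\tilde R'(\theta_0+h).
\end{equation}

\paragraph{Each interval is short.}
Cut $[0,\infty)$ into consecutive intervals on each of which $\Lambda\int\delta\le\eta$. Their number is at most a constant $n_0$, and the last one is unbounded. For an interval starting at $a$, put $W=C_1(a+\log A)$, with $C_1$ chosen below. We claim that by time $a+W$ either the interval has ended or $t^*$ has occurred.

We argue by induction over the intervals that start before $t^*$. The claim for the earlier intervals gives
\[
a+W\le C_2\log A,\qquad C_2=(1+C_1)^{n_0}.
\]
Suppose that the claim fails for this interval. For large $C_1$, some $t\in[a+W/2,a+W]$ has $\delta_t\le2\eta/(\Lambda W)\le\delta_0$. Apply \eqref{eq:massJ} to $\mu_t$. By \eqref{eq:variation}, the bounds \eqref{eq:repel} hold for $R_{t'}$ at all times $t'\in[a,t]$.

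All neurons move with the same velocity field $-R'_{t'}$, whose flow consists of diffeomorphisms of the circle. During $[a,t]$ this field points out of $J$ at both endpoints. So trajectories that lie in $J$ at time $t$ lie in $J$ throughout $[a,t]$. During this period their mutual distances grow at rate at least $\chi/2$, while their masses grow at rate at most $\chi/4$. During $[0,a]$, distances shrink at rate at most $\Lambda$ and masses grow at rate at most $2\Lambda$. The preimage $J_0$ of $J$ at time zero is therefore an arc with
\[
|J_0|\le e^{\Lambda a-\chi(t-a)/2},\qquad\mu_t(J)\le e^{2\Lambda a+\chi(t-a)/4}\mu_0(J_0).
\]
By \eqref{eq:spread} and \eqref{eq:massJ},
\[
\frac{\chi h}7\le A\,e^{3\Lambda a-\chi W/8}+A^{-C_*}e^{2\Lambda a+\chi W/4}.
\]
Choose $C_1$ so that the first term is below $\chi h/14$ for all $a\ge0$ and $A\ge2$. The second term is at most $A^{2\Lambda C_2-C_*}$, which is below $\chi h/14$ for large $C_*$. This is a contradiction, and the claim follows. Since the last interval never ends, $t^*\le C_2\log A$. \qed

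\section{Approach to the plateau and escape}\label{app:phase1}

Put $\omega=\tau-\lambda>0$. Near $\bar v$ we use the chart $q=(y,z)$, the orthogonal projection onto $\bar v^\perp$. Under the flow $\Phi_t$ of $\gS T$ we have $\dot z=-\ip{F(p)}pz$, and $\ip{F(\bar v)}{\bar v}=\omega+\lambda/2$. Together with $T''=-\omega$ and reflection symmetry in $z$, this shows that the Jacobian of the field at $q=0$ is $-H$, where
\[
H=\diag\bigl(\omega,\ (\omega+\lambda/2)I\bigr).
\]

\subsection{The flow of the teacher force}

\begin{lemma}\label{lem:teacherflow}
For unit vectors $u$ with $p=P_\Pi u$ in a fixed neighborhood of $0$,
\[
|\Phi_tu-\bar v|\le Ce^{-\omega t},\qquad|z(\Phi_tu)|\le Ce^{-(\omega+\lambda/2)t}.
\]
The coordinate $y(\Phi_tu)$ depends only on $(t,p)$. As $(t,p)\to(\infty,0)$, the gradient $e^{\omega t}\nabla_p\,y(\Phi_tu)$ converges to a nonzero vector $\zeta$.
\end{lemma}

\begin{proof}
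By \eqref{eq:align} we may take $d=3$. Then $p$ is a chart near the pole. Fix a small $\epsilon>0$. By Assumption~\ref{ass} and continuity, there is $t_0$ such that $\Phi_{t_0}u$ is within $\epsilon$ of $\bar v$ for all small $p$. From $\frac{\mathrm d}{\mathrm dt}|q|\le-\omega|q|+C|q|^2$ we get $|q(t)|\le2\epsilon e^{-\omega(t-t_0)}$. The equation $\dot z=-(\omega+\lambda/2+O(|q|))z$ then gives the second bound.

The matrix $Y(t)=e^{\omega t}D_pq(t)$ solves $\dot Y=(-\diag(0,\lambda/2)+O(|q|))Y$, and $\int_{t_0}^\infty|q|\le C\epsilon$. So $Y(t)Y(t_0)^{-1}$ is bounded. Its first row converges uniformly in $p$ and stays within $C\epsilon$ of $(1,0)$. The matrix $Y(t_0)$ is invertible because $\Phi_{t_0}$ is a diffeomorphism. Hence the first row of $Y(t)$ converges uniformly near $p=0$ to a continuous nonzero limit.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:phase1}}

Terms $o(\cdot)$, and bounds by powers of $\sigma$ or by $\log(1/\sigma)$, may depend on the sequence and on $\rho$. All other constants depend only on the teacher.

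\paragraph{Step 1: alignment.}
Since $R$ is bounded, the masses grow at most exponentially. The functions $R$ and $-T$ differ by $O(M+N)$ in $C^1$. By Gr\"onwall's inequality there is $C_1\ge2\tau$ such that $M+N$ and $|u_i(t)-\Phi_tu_i(0)|$, $i\in\mathcal P$, are $O(\sigma^2e^{C_1t})$. Set
\[
\beta=\frac1{4C_1},\qquad t_1=\beta\log\frac1\sigma,\qquad C_0=\max\Bigl\{2,\frac2{\lambda\beta}\Bigr\},\qquad
\Delta=\frac{|\zeta|\,e^{-\omega t_1}\diam\xi}{\sqrt d}.
\]
Both quantities above are then $O(\sigma^{7/4})$ on $[0,t_1]$. Moreover $\Delta\to0$, $\sigma^{1/2}=o(\Delta)$ and $\sqrt d\,e^{-\lambda t_1/2}\to0$.

Since $\sqrt d\,P_\Pi u_i(0)=g_i+o(1)$, Lemma~\ref{lem:teacherflow} gives, at time $t_1$ and for $i,j\in\mathcal P$,
\begin{equation}\label{eq:t1}
q_i=o(1),\quad z_i=o(\Delta),\quad y_i-y_j=\Delta\Bigl(\frac{\xi_i-\xi_j}{\diam\xi}+o(1)\Bigr),\quad b_i=(\kappa_0+o(1))\sigma^2e^{2\tau t_1}.
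\end{equation}
Here $\kappa_0=\exp(-2\int_0^\infty(\tau-T(\Phi_tu))\dd t)$ for $u\perp\Pi$, and the last estimate uses dominated convergence. Write $M_1=M(t_1)=o(1)$.

\paragraph{Step 2: local equations.}
Let $\eta=\max_{\mathcal P}|q_i|$ and $\bar q=M^{-1}\sum_{\mathcal P}b_iq_i$. Define
\[
\mathcal I(t)=\sup_{[t_1,t]}(\eta+N)+\int_{t_1}^t(\eta+N),\qquad G(t)=\exp\int_{t_1}^t\Bigl(\frac M2-\omega\Bigr).
\]
Fix a small constant $\epsilon_*$. Let $t_2$ be the first time at which $\mathcal I=\epsilon_*$ or $\Delta G=\rho$. The estimates below hold on $[t_1,t_2]$. There $M$ is bounded, because $M-N=\sqrt{2\pi}\,\E f$.

The positive neurons follow a common field, $\dot q_i=V_t(q_i)$. By the expansion in Appendix~\ref{app:tech}, for $|q|\le\eta$,
\begin{align}
V_t(q)&=-Hq+\tfrac M2(q-\bar q)+O(\eta^2+N),\label{eq:V}\\
DV_t(q)&=-H+\tfrac M2I+O(\eta+N),\label{eq:DV}\\
\dot b_i/b_i&=2\tau-M+O(\eta^2+N)\qquad(i\in\mathcal P).\label{eq:b}
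\end{align}
By \eqref{eq:b}, $1/M$ solves a linear equation, and
\begin{equation}\label{eq:M}
\frac1M=e^{O(\mathcal I)+o(1)}\Bigl(\frac1{2\tau}+\frac{e^{-2\tau(t-t_1)}}{M_1}\Bigr).
\end{equation}
Also $\int_{t_1}^tM=2\tau(t-t_1)-\log(M/M_1)+O(\mathcal I)$. Therefore
\begin{equation}\label{eq:G}
G=e^{O(\mathcal I)}e^{\lambda(t-t_1)}\sqrt{M_1/M}\ \asymp\ e^{-\omega(t-t_1)}+\sqrt{M_1}\,e^{\lambda(t-t_1)}.
\end{equation}
In particular, $t_2=O(\log(1/\sigma))$, $1/G=O(1/\sigma)$ and $\int_{t_1}^tG\le C(1+G(t))$.

\paragraph{Step 3: negative neurons.}
Negative neurons contribute nonpositive terms to $R$. Lemma~\ref{lem:plateau} thus gives $R\le\frac12(M-2\tau)_++C\eta$ on the whole sphere. By \eqref{eq:b},
\[
\frac{\mathrm d}{\mathrm dt}(M-2\tau)_+\le-2\tau(M-2\tau)_++C(\eta^2+N),
\]
so $\int_{t_1}^t(M-2\tau)_+\le C\mathcal I$. Since $\dot N\le2N\sup R$, we get $N\le CN(t_1)=O(\sigma^{7/4})$. Hence $\int_{t_1}^{t_2}N=o(1)$.

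\paragraph{Step 4: differences and mean.}
By \eqref{eq:DV}, the vector $D=(q_i-q_j)/G$ satisfies
\[
\dot D=\bigl(-\diag(0,\tfrac\lambda2I)+O(\eta+N)\bigr)D .
\]
So $|D|\le C|D(t_1)|$, and the first coordinate of $D$ changes by $O(\mathcal I)|D(t_1)|$. With \eqref{eq:t1}, this gives
\begin{equation}\label{eq:diff}
|q_i-q_j|\le C\Delta G,\qquad y_i-y_j=\Delta G\,\frac{\xi_i-\xi_j}{\diam\xi}\bigl(1+O(\mathcal I)+o(1)\bigr).
\end{equation}
By \eqref{eq:V} and \eqref{eq:b}, $\dot{\bar q}=-H\bar q+O(\eta^2+N)$. Hence $\sup|\bar q|+\int|\bar q|\le C\mathcal I^2+o(1)$. Since $\eta\le|\bar q|+C\Delta G$, we obtain
\[
\mathcal I\le C\rho+C\mathcal I^2+o(1).
\]
Choose $\epsilon_*$ with $C\epsilon_*\le1/2$, and then $\rho_0$ with $3C\rho_0<\epsilon_*$. Then $\mathcal I\le3C\rho<\epsilon_*$, so $\Delta G(t_2)=\rho$.

By \eqref{eq:G}, $\Delta\sqrt{M_1}e^{\lambda(t_2-t_1)}\asymp\rho$. Since $\tau=\omega+\lambda$, the quantity $\Delta\sqrt{M_1}e^{-\lambda t_1}$ equals $\sigma/\sqrt d$ times a factor with a positive limit. So $t_2-\tesc$ is bounded, and in particular $t_2-\tin\to\infty$. Now \eqref{eq:t1}, \eqref{eq:b}, \eqref{eq:M} and \eqref{eq:diff} give every claim except the one on $z_i$.

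\paragraph{Step 5: out-of-plane components.}
By \eqref{eq:kergrad}, with $\theta_{ij}=\angle(u_i,u_j)$,
\[
\dot z_i=-\ip{F(P_\Pi u_i)}{u_i}z_i+\sum_{j\in\mathcal P}b_j\frac{\pi-\theta_{ij}}{2\pi}(\cos\theta_{ij}\,z_i-z_j)+O(N).
\]
Let $\bar z$ be the $z$-component of $\bar q$, and put $U=|\bar z|+\max_{\mathcal P}|z_i-\bar z|$. Then
\[
\dot z_i=-(\omega+\tfrac\lambda2)z_i+\tfrac M2(z_i-\bar z)+O(\eta U+N).
\]
Together with \eqref{eq:b}, this gives $\dot U\le(M/2-\omega+C(\eta+N))U+CN$ almost everywhere. Therefore
\[
U(t_2)\le\frac{C\rho}\Delta\Bigl(U(t_1)+\int_{t_1}^{t_2}\frac NG\Bigr)
=\frac{C\rho}\Delta\Bigl(o(\Delta)+O\bigl(\sigma^{3/4}\log\tfrac1\sigma\bigr)\Bigr)=o(1).\qquad\qed
\]

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

Let $\mathcal E$ be the event that:
\begin{itemize}
\item $n\ge m/4$, $\max_i|g_i|\le3\sqrt{\log m}$, and $|\xi_i-\xi_j|\ge m^{-4}$ for all $i\ne j$;
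\item the empirical distribution function of $(\xi_i)_{i\in\mathcal P}$ is uniformly within $m^{-1/4}$ of the standard normal one;
\item $\bigl||w_i(0)|/\sigma-1\bigr|\le d^{-1/4}$ for all $i$.
\end{itemize}
By Hoeffding's inequality, union bounds and the Dvoretzky--Kiefer--Wolfowitz inequality, the first two items fail with probability at most $e^{-m/8}+m^{-7/2}+m^{-2}+2e^{-\sqrt m/2}$. This is at most $1/(2m)$ for large $m$. The third fails with probability at most $1/(2m)$ for large $d$.

Suppose that no pair $(d_0,K)$ gives conclusions 1--4 on $\mathcal E$. Then there is a sequence of initializations in $\mathcal E$, with $d\to\infty$ and $K\to\infty$, each of which violates one conclusion. Passing to a subsequence, we may assume that it is admissible.

The student $M\phi(\ip{\bar v}\cdot)$ has loss $L_0-M\tau+M^2/4$. Proposition~\ref{prop:phase1}(a), with $\rho$ small in terms of $\varepsilon$, therefore gives conclusions 1 and 2 for all late terms.

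For conclusions 3 and 4, put $L_1=L_0-\tau^2/2$. Apply the proposition again, now with a small $\rho$ that depends only on the teacher. After a rotation fixing $\Pi$, each trajectory lies in $\RR^{m+2}$. Along a further subsequence, the state $(b_i,u_i)_i$ at time $t_2$ converges. By parts (a) and (b), the limit has zero negative mass and defines a positive planar network $\mu_0$. For small $\rho$ it satisfies
\[
L(\mu_0)\le L_1,\qquad b_i\le\frac{4\tau}n,\qquad|\theta_i-\theta_j|\ge|y_i-y_j|\ge\frac{\rho\,|\xi_i-\xi_j|}{12\sqrt{\log m}} .
\]
The neurons in an arc $I$ thus have their $\xi_i$ in an interval of length $12|I|\sqrt{\log m}/\rho$. By the second item of $\mathcal E$,
\[
\mu_0(I)\le A|I|+8\tau m^{-1/4},\qquad A=2+48\tau\sqrt{\log m}/\rho .
\]
Choose $m_0$ so that $8\tau m^{-1/4}\le A^{-C_*}$ for all $m\ge m_0$. This choice depends only on the teacher. Theorem~\ref{thm:planar} then gives a time $t'$ with $L(\mu_{t'})<\min\{\varepsilon,\varepsilon_m\}$.

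The field \eqref{eq:flow} is locally Lipschitz in $(b_i,u_i)_i$, including at zero masses. Hence $L(t_2+t')<\min\{\varepsilon,\varepsilon_m\}$ for all late terms. Conclusion 3 follows because $L$ is nonincreasing and $t_2-\tesc$ is bounded. Conclusion 4 follows from Lemma~\ref{lem:gap}. This contradicts the choice of the sequence. \qed

\section{Proof of Theorem~\ref{thm:exact}}\label{app:exact}

In this appendix constants depend on $k$, $\psi^*$ and $p_0$, but not on $\alpha$. Write the student angles as $\theta_i=\alpha\psi_i$.

\paragraph{Step 1: reduction to the plane.}
For small $\alpha$ the teachers are acute. The proof of Proposition~\ref{prop:align}(a) shows that every critical point of $T$ in the teacher sector is a nondegenerate maximum. So $\bar v$ maximizes $T$ on the sector. The plateau loss is therefore at most the loss of the single neuron $\phi(\ip{\sum_jv_j}\cdot)$. This neuron differs from $f^*$ only on two cones of angle $O(\alpha)$, and there by $O(\alpha|P_\Pi x|)$. Hence $L_0-\tau^2\le C\alpha^3$.

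With probability at least $1-p_0/2$, all $|g_i|\le C$ and all $|\xi_i-\xi_j|\ge c$. Use this event in place of the first two items of $\mathcal E$, and argue as in Appendix~\ref{app:main}, choosing $\rho$ small after $\alpha$. It remains to prove that $L(\mu_t)\to0$ for planar initial data with $L\le C\alpha^3$, $b_i=1+O(\alpha)$ and bounded $\psi_1<\dots<\psi_k$, where $\diam\psi\le\alpha$ and the gaps $\Delta_i=\psi_{i+1}-\psi_i$ have ratios at most $C$.

\paragraph{Step 2: equations for the gaps.}
Since $L\le C\alpha^3$ at all times, $R$, $\E r$ and $\E[rx]$ are $O(\alpha^{3/2})$. As long as $\psi$ stays bounded, this gives
\begin{equation}\label{eq:moments}
\sum_ib_i=k+O(\alpha^{3/2}),\qquad\sum_ib_i\psi_i=\sum_i\psi_i^*+O(\sqrt\alpha).
\end{equation}
The rate $\frac{\mathrm d}{\mathrm dt}\log\Delta_i$ is the average of $-R''=R-S$ over the $i$th gap. Put $\hat t=\alpha t/\pi$, and let $\bar U_i$ be the average over $[\psi_i,\psi_{i+1}]$ of
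\[
U(y)=\sum_jb_j|y-\psi_j|-\sum_j|y-\psi_j^*| .
\]
By \eqref{eq:gammaS}, the Lipschitz bound on $R''$, and $R'=O(\alpha^{3/2})$,
\begin{equation}\label{eq:gaps}
\frac{\mathrm d\log\Delta_i}{\mathrm d\hat t}=-\bar U_i+O(\sqrt\alpha),\quad
\Bigl|\frac{\mathrm d}{\mathrm d\hat t}\log\frac{\Delta_i}{\Delta_j}\Bigr|\le C\diam\psi,\quad
\Bigl|\frac{\mathrm d}{\mathrm d\hat t}\log\frac{b_i}{b_j}\Bigr|\le C\alpha^{3/2}\diam\psi .
\end{equation}

Let $h_0=(\psi_k^*-\psi_1^*)/(4k)$. While $\diam\psi\le h_0$, the $\psi_i$ stay bounded by \eqref{eq:moments}, and $\bar U_i\le-(\psi_k^*-\psi_1^*)/2$. So all gaps grow exponentially, and $\int\diam\psi\dd\hat t\le C$ over this stage. When $\diam\psi$ reaches $h_0$, we therefore have $c\le\Delta_i\le C$ and $b_i=1+O(\alpha)$.

\paragraph{Step 3: the limiting system.}
Consider the system with $b_i=1$, $\sum\psi_i=\sum\psi_i^*$ and $\mathrm d\log\Delta_i/\mathrm d\hat t=-\bar U_i$. For this system,
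\[
\tfrac12U(y)=\sum_j(y-\psi_j)_+-\sum_j(y-\psi_j^*)_+ .
\]
Put $h_i=\sum_{j\le i}(\psi_j^*-\psi_j)$, so that $h_0=h_k=0$. The second sum in $\frac12U$ is at least $\sum_{j\le i}(y-\psi_j^*)$ for every $i$. Hence $U\le2h_i$ on the $i$th gap, and $U\le0$ outside $[\psi_1,\psi_k]$. Let $\Delta_i^*=\psi_{i+1}^*-\psi_i^*$. Direct integration and summation by parts give
\[
\int_\RR U=\sum_j(\psi_j^2-\psi_j^{*2}),\qquad\sum_i\Delta_i^*h_i=\sum_j(\psi_j-\psi_j^*)\psi_j^* .
\]
The function $\Psi=\sum_i(\Delta_i-\Delta_i^*\log\Delta_i)$ therefore satisfies
\[
\frac{\mathrm d\Psi}{\mathrm d\hat t}=-\int_{\psi_1}^{\psi_k}U+\sum_i\Delta_i^*\bar U_i
\le-\int_\RR U+2\sum_i\Delta_i^*h_i=-|\psi-\psi^*|^2 .
\]
The sublevel sets of $\Psi$ are compact in $(0,\infty)^{k-1}$. So solutions that start with $c\le\Delta_i\le C$ remain in a compact set. For each $\epsilon>0$, they reach $|\psi-\psi^*|\le\epsilon$ within time $C/\epsilon^2$.

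Let $e=|\psi-\psi^*|+\sum_i|b_i-1|$. By \eqref{eq:moments}, \eqref{eq:gaps} and Gr\"onwall's inequality, the true flow reaches $e\le2\epsilon$ when $\alpha$ is small in terms of $\epsilon$. It then satisfies $e\le3\epsilon$ on a further $t$-interval of length $\alpha^{-1/2}$.

\paragraph{Step 4: local convergence.}
Since $\int\delta_t^2\dd t\le C\alpha^3$, some time in that interval has $\delta_t^2\le C\alpha^{7/2}$. Let $\ell=\int u\dd\nu$. The expansion of $l$ gives $\gamma(\theta_i)=\ell/2+O(\alpha^2)$, so $|\ell|^2\le C\alpha^{7/2}$. At that time,
\begin{equation}\label{eq:upper}
L=\frac{|\ell|^2}4+\frac{\alpha^3}{12\pi}\iint|\psi-\psi'|^3\dd\nu\dd\nu+O(\alpha^5)\le C(\epsilon+\sqrt\alpha)\,\alpha^3 .
\end{equation}

We claim that there is $e_0>0$ such that, for small $\alpha$,
\begin{equation}\label{eq:lower}
L\ge c\,\alpha^3e^2\qquad\text{whenever }e\le e_0 .
\end{equation}
Set $\psi_{k+1}^*=\psi_k^*+1$, and let $y$ lie in the middle third of $[\psi_i^*,\psi_{i+1}^*]$. The input $(\alpha y,-1)$ activates exactly the neurons $j\le i$ in both networks. The residual there is $\alpha yH_{i,1}-H_{i,2}$, where $H_i=\sum_{j\le i}(b_ju_j-v_j)$. These inputs generate a cone of angle comparable to $\alpha$, so
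\[
L\ge c\,\alpha^3\sum_{i=1}^k\bigl(H_{i,1}^2+\alpha^{-2}H_{i,2}^2\bigr).
\]
Now $H_i-H_{i-1}=b_iu_i-v_i$. The map $(b,\psi)\mapsto(b\cos\alpha\psi,\ \alpha^{-1}b\sin\alpha\psi)$ is bi-Lipschitz near $(1,\psi_i^*)$, uniformly for small $\alpha$. This proves \eqref{eq:lower}.

We may decrease $e_0$ so that the teacher is the only critical point with $e\le e_0$. Indeed, at such a point let $\tilde f=\sum_i\mathbf 1_{u_i}\ip{v_i}x$. The equations $\gamma(\theta_i)=0$ give $\E[r(f-\tilde f)]=0$, so $\|r\|\le\|\tilde f-f^*\|$. Each term of $\tilde f-f^*$ is $O(\alpha e|P_\Pi x|)$ and is supported on cones of angle $O(\alpha e)$. Thus $L\le C\alpha^3e^3$. By \eqref{eq:lower}, this forces $e=0$ when $e_0$ is small.

Finally, choose $\epsilon<e_0/3$, and then $\alpha$, so that the bound \eqref{eq:upper} is less than $c\,\alpha^3e_0^2$. The loss is nonincreasing, so the trajectory never again reaches $e=e_0$. Since $\int\delta_t^2\dd t<\infty$, it has a critical limit point with $e\le e_0$. That point is the teacher, so $L(\mu_t)\to0$. \qed

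\end{document}
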